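# Races and Trees: A Classification of Conjugate Models for Completely Random Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Many tractable models of Bayesian nonparametrics start from a completely random measure (CRM) and use a likelihood under which the posterior is again a CRM, possibly after a latent variable is introduced. Such likelihoods have been found one family at a time. This leaves open whether others exist, and why so few of them handle continuous data.

We treat both questions without prescribing the form of the likelihood. First, we prove that the posterior is conditionally a CRM with at most one new atom if and only if the observation comes from a *race* among independent clocks attached to the atoms. This gives a converse to the theorems of Doksum and Hjort: a random distribution on the atoms of a CRM is conjugate without latent variables if and only if it is neutral to the right along a possibly branching order. Second, we classify the smooth, fully nonparametric conjugate models in which the data have positive densities. They are trees whose nodes come from interlacing sequences or from pairs of orthogonal subspaces, and Pólya trees are the simplest case. The classification yields new conjugate priors for continuous data. It also shows that no model of this kind has continuous densities.

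## 1 Introduction

Conjugate priors were introduced for parametric models by Raiffa and Schlaifer [1] and became a basic tool of nonparametric statistics with Ferguson's Dirichlet process [2]. Most later examples follow one pattern. The unknown is a CRM, and the data change its Lévy measure and add fixed atoms to it. This holds for neutral to the right processes [3], the beta process [4] and their spatial versions [5]. Given latent variables, it also holds for mixture hazards [6, 7] and normalized CRMs [8]. Lijoi and Prünster [9] call the pattern *structural conjugacy*, and new instances are still being established [10].

Several authors have sought a general theory. Orbanz [11] studies projective limits of parametric conjugate models. Broderick, Wilson and Jordan [12] and James [13] treat likelihoods that act independently on each atom. Finn and Kulis [14], whose paper is our starting point, ask how far Hjort's construction can be generalized, and they single out continuous likelihoods as the main gap. In these works the type of likelihood is chosen in advance. The closest converse results that we know also work within a given structure. The Dirichlet process is the only conjugate homogeneous normalized CRM [15], and neutral to the right priors have a predictive characterization on an ordered sample space [16].

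Here we fix an arbitrary CRM prior and ask which likelihoods are conjugate to it. A CRM has a Poisson component and a fixed-atom component, and we give an answer for each.

(i) For the Poisson component, Theorem 1 is a criterion valid for every likelihood. Theorem 2 finds all its solutions in which an observation reveals at most one atom, as happens in all of [3–8]. Theorem 3 determines all conjugate random distributions on the atoms. These results need no regularity assumptions.

(ii) If the data have a density, a conjugate model can use only the fixed atoms. Theorem 4 classifies these models when they are smooth and their scores span the whole tangent space. Corollary 1 shows that the discontinuity of Pólya tree densities, a drawback discussed already by Ferguson [17], cannot be removed within this class.

## 2 Statistical Preliminaries

This section defines conjugacy and records two analytic tools, one for each half of the paper.

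### 2.1 Completely random measures

Let $\mathbb X$ be a Polish space and $Z=\mathbb X\times(0,\infty)$. Apart from a deterministic term, which we omit, a locally finite CRM has the form [18]
$$\Phi=\sum_i\theta_i\delta_{x_i}+\sum_{(x,s)\in N}s\,\delta_x. \tag{1}$$
The $x_i$ are countably many fixed points, and the weights $\theta_i$ are independent with laws $\Pi_i$. The process $N$ is an independent Poisson process on $Z$. Its intensity $\nu$, the Lévy measure, is $\sigma$-finite and vanishes on each set $\{x\}\times(0,\infty)$. We use the marking theorem and the Mecke formula as given in [19].

An *observation* is any random element $Y$ of a standard Borel space, defined jointly with $\Phi$.

**Definition 1.** $Y$ is *conjugate* if, for almost every $y$, the law of $\Phi$ given $Y=y$ is again of the form (1), with its own fixed atoms and Lévy measure.

Let $Y$ be conjugate and put $M_y=\mathbb E[N\mid Y=y]$. The new fixed locations form the countable set
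$$\mathcal F_y=\{x:M_y(\{x\}\times(0,\infty))>0\},$$
whose indicator is jointly measurable in $(x,y)$. Let $S$ be the part of $N$ located in $\mathcal F_Y$. We call its points the *revealed atoms*. Given $(Y,S)$, the process $N-S$ is Poisson. Its intensity $\Lambda$, the posterior Lévy measure, is the restriction of $M_Y$ to the remaining locations.

### 2.2 The superposition principle

A *cylinder function* on $\mathbb R^\infty$ is a bounded $C^1$ function of finitely many coordinates with bounded derivatives.

**Lemma 1** ([20, Theorem 7.1]). *Let $(m_t)_{t\ge0}$ be a weakly continuous family of probability measures on $\mathbb R^\infty$, and let $c_t(\xi)$ be a Borel vector field with bounded coordinates. Suppose that*
$$m_t(\psi)=m_0(\psi)+\int_0^t m_r(c_r\cdot\nabla\psi)\,dr$$
*for all $t$ and all cylinder functions $\psi$. Then there is a random continuous path $\gamma$ such that $\gamma_t$ has law $m_t$ for every $t$, and $\gamma_t=\gamma_0+\int_0^tc_r(\gamma_r)\,dr$ in each coordinate.*

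The cited theorem concerns a bounded time interval. The version above follows by joining paths at integer times.

### 2.3 Cauchy transforms

Let $\rho$ be a nondegenerate probability measure on $\mathbb R$, and let $G(z)=\int(\zeta-z)^{-1}\rho(d\zeta)$. Write $\mathcal P(\rho)$ for the set of real zeros of $G$ outside the support of $\rho$. Since $G$ increases strictly on each gap of the support, a gap contains at most one zero. The Nevanlinna representation provides a measure $\sigma$ with
$$\operatorname{Im}\frac{-1}{G(z)}=\operatorname{Im}z\,\Big(1+\int\frac{\sigma(dt)}{|t-z|^2}\Big). \tag{2}$$
Outside the support of $\rho$, this measure consists of the masses $1/G'(\lambda)$ at the points $\lambda\in\mathcal P(\rho)$. Call $\rho$ *admissible* if $\sigma$ has no other mass. Every nondegenerate finitely supported law is admissible.

The next lemma is a form of Clark's theorem [21].

**Lemma 2.** *The functions $1$ and $(\zeta-\lambda)^{-1}$, $\lambda\in\mathcal P(\rho)$, are orthogonal in $L^2(\rho)$. They form a basis if and only if $\rho$ is admissible.*

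*Proof.* Partial fractions give
$$\int\frac{\rho(d\zeta)}{(\zeta-z)(\zeta-\lambda)}=\frac{G(z)}{z-\lambda}.$$
This proves orthogonality. It also shows that, for nonreal $z$, the projection of $(\zeta-z)^{-1}$ on the closed span is
$$G(z)\Big(1+\sum_{\lambda}\frac{1}{G'(\lambda)(z-\lambda)(\zeta-\lambda)}\Big). \tag{3}$$
Its squared norm is $|G(z)|^2\big(1+\int_{\mathcal P(\rho)}|t-z|^{-2}\sigma(dt)\big)$. The squared norm of $(\zeta-z)^{-1}$ is $\operatorname{Im}G(z)/\operatorname{Im}z$. By (2), this is the same expression with the integral taken over $\mathbb R$. The functions $(\zeta-z)^{-1}$ span a dense subspace, so the claim follows. ∎

## 3 Conjugate likelihoods for the Poisson component

We first find the constraint that conjugacy places on the posterior Lévy measure. We then solve it when at most one atom is revealed, and apply the solution to Hjort's construction.

### 3.1 Conjugacy and thinning

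**Theorem 1.** *If $Y$ is conjugate, then $\Lambda\le\nu$ almost surely. The deficit $D=\nu-\Lambda$ satisfies $\mathbb ED=\mathbb ES$ and*
$$\mathbb E\Big[e^{D(g)}\prod_{z\in S}(1-g(z))\Big]=1 \tag{4}$$
*for every measurable $g:Z\to[0,1]$ with $\nu(g\ne0)<\infty$. Given $(D,S)$, the observation $Y$ is independent of $N$.*

*Conversely, every random measure $0\le D\le\nu$ and point process $S$ that jointly satisfy (4) arise from a conjugate observation.*

*Proof.* Let $\nu(B)<\infty$. The $k$th factorial moment of $(N-S)(B)$ is $\mathbb E[\Lambda(B)^k]$. It cannot exceed that of $N(B)$, which is $\nu(B)^k$. Letting $k\to\infty$ gives $\Lambda(B)\le\nu(B)$ almost surely. Applying this to a countable generating ring gives $\Lambda\le\nu$.

Taking means in $N=S+(N-S)$ gives $\mathbb ED=\mathbb ES$. Conditioning on $(Y,S)$ gives
$$e^{-\nu(g)}=\mathbb E\prod_{z\in N}(1-g(z))=\mathbb E\Big[e^{-\Lambda(g)}\prod_{z\in S}(1-g(z))\Big],$$
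which is (4). The law of $N$ given $(Y,S)$ depends only on $(D,S)$, which proves the conditional independence.

For the converse, add to $S$ a conditionally Poisson process of intensity $\nu-D$. By (4), the sum is Poisson with intensity $\nu$. The observation $Y=(D,S)$ is then conjugate. ∎

Suppose that $D$ is deterministic. Then (4) says that $S$ is Poisson. It is independent of $N-S$, so it is an independent thinning of $N$. The models of [12, 13] are of this kind.

Theorem 1 also shows that data can never replace one proper Lévy density by a different one of the same total mass. The updating formula of [14, Theorem 2] therefore cannot describe the posterior Lévy measure unless the update is trivial.

### 3.2 The race representation

For the rest of Section 3, $\Phi$ has no fixed atoms.

**Definition 2.** A *race* consists of a random environment $\omega$, independent of $N$, and a probability kernel $Q^\omega_z$ from pairs $(\omega,z)$ to $[0,\infty]$. We require that
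$$H^\omega(t)=\int Q^\omega_z[0,t]\,\nu(dz)$$
be finite and continuous on $[0,\infty)$, with $H^\omega(0)=0$.

Given $(\omega,N)$, the points $z\in N$ receive independent clocks with laws $Q_z^\omega$. Let $T$ be the first ringing time and $W$ the point whose clock rings first. If no clock rings in finite time, put $T=\infty$ and $W=\dagger$. An observation is *generated by the race* if it is drawn from a law depending only on $(\omega,T,W)$.

**Theorem 2.** *For any observation $Y$, the following are equivalent.*

*(a) There is a latent variable $U$ such that $(Y,U)$ is conjugate and reveals at most one atom almost surely.*

*(b) The joint law of $(\Phi,Y)$ is generated by a race.*

*Under (a), the race can be chosen so that its winner and its deficit are the revealed atom and the deficit of $(Y,U)$.*

Condition (a) mentions neither time nor order. The proof recovers both by reading (4) as a continuity equation on a space of measures, with the total mass of $D$ serving as time. A discrete relative of this argument is Falmagne's characterization of random utility models [22], as proved by network flows in [23].

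*Proof.* Assume (b). Given $\omega$, the points and their clocks form a Poisson process of intensity $\nu(dz)Q_z^\omega(dt)$. The Mecke formula gives
$$\mathbb P(W\in dz,\ T\in dt\mid\omega)=e^{-H^\omega(t)}Q^\omega_z(dt)\,\nu(dz),\qquad t<\infty. \tag{5}$$
It also shows that, given $(\omega,T,W)$ with $T<\infty$, the process $N-\delta_W$ is Poisson with intensity $Q^\omega_z(T,\infty]\,\nu(dz)$. If no clock rings, $N$ is conditionally Poisson with intensity $Q^\omega_z\{\infty\}\,\nu(dz)$. So (a) holds with $U=(\omega,T,W)$.

Now assume (a), and absorb $U$ into $Y$. Let $W$ be the revealed atom, with $W=\dagger$ if there is none. By Theorem 1, it suffices to build a race with the same law of $(D,W)$. Indeed, that law determines the law of $(N,D,W)$, and $Y$ can then be drawn from its law given $(D,W)$.

Let $\mathcal K$ be the set of measures $\xi\le\nu$, and write $|\xi|=\xi(Z)$. Fix a countable generating ring $\{B_k\}$ of sets of finite $\nu$-measure, containing a sequence that increases to $Z$. The map $\xi\mapsto(\xi(B_k))_k$ identifies $\mathcal K$ with a compact subset of $\mathbb R^\infty$. This is because a nonnegative finitely additive set function dominated by $\nu$ is countably additive.

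**Step 1: an integration by parts formula.** Let $A_1,\dots,A_k$ have finite $\nu$-measure. For $\varphi(\xi)=\phi(\xi(A_1),\dots,\xi(A_k))$, put $\partial_z\varphi=\sum_j1_{A_j}(z)\,\partial_j\phi$. We claim that, for every $C^1$ function $\phi$,
$$\mathbb E\varphi(D)-\varphi(0)=\mathbb E[\partial_W\varphi(D);\,W\ne\dagger]. \tag{6}$$

For $\phi(u)=e^{c\cdot u}$ with $c\in[0,1/k]^k$, this is (4). The variables $D(A_j)$ are bounded, so both sides are entire in $c$. Comparing Taylor coefficients proves (6) for polynomials. Approximation in $C^1$ on a compact box proves it in general.

Since $\mathbb E|D|=\mathbb P(W\ne\dagger)\le1$, the mass $|D|$ is finite. Letting $A_1\uparrow Z$, we see that (6) also holds with $A_1=Z$, provided $\phi$ and its derivatives are bounded.

**Step 2: a continuity equation.** Let $\eta\in C^1_c[0,\infty)$. Applying (6) to $\eta(|\xi|)$ gives
$$\mathbb P(|D|\in dt,\ W\ne\dagger)=\mathbb P(|D|>t)\,dt.$$
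We may therefore disintegrate
$$\mathbb P(D\in d\xi,\ W\ne\dagger)=\int_0^\infty e^{-t}J_t(d\xi)\,dt,$$
where $J_t$ is a finite measure carried by $\{|\xi|=t\}$. Define also
$$K_t(d\xi)=e^{|\xi|}\,1\{|\xi|<t\}\,\mathbb P(D\in d\xi,\ W=\dagger),\qquad m_t=J_t+K_t.$$
Let $v(\xi)$ be the law of $W$ given $D=\xi$ and $W\ne\dagger$. For a cylinder function $\psi$, put $V\psi(\xi)=\int\partial_z\psi(\xi)\,v(\xi)(dz)$.

Apply (6) to $\varphi(\xi)=e^{|\xi|}\eta(|\xi|)\psi(\xi)$. On $\{W\ne\dagger\}$, the derivative of the exponential contributes $\varphi(D)$, which cancels against the left side. What remains is
$$\mathbb E[\varphi(D);W=\dagger]-\eta(0)\psi(0)=\int_0^\infty\big(\eta'(t)J_t(\psi)+\eta(t)J_t(V\psi)\big)\,dt.$$
The expectation equals $-\int_0^\infty\eta'(t)K_t(\psi)\,dt$. As $\eta$ is arbitrary, for almost every $t$ we have
$$m_t(\psi)=\psi(0)+\int_0^tJ_r(V\psi)\,dr. \tag{7}$$

Taking $\psi=1$ shows that $m_t$ is a probability measure for almost every $t$. Choose a countable set of cylinder functions that is dense in $C(\mathcal K)$. By (7) and compactness, we can change $m_t$ on a null set of times so that it is weakly continuous and $m_0=\delta_0$. Then (7) holds for all $t$ and $\psi$.

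**Step 3: paths.** The measures $J_t$ and $K_t$ are carried by $\{|\xi|=t\}$ and $\{|\xi|<t\}$ respectively. So Lemma 1 applies to the field with coordinates $v(\xi)(B_k)\,1\{|\xi|=t\}$, extended by zero outside $\mathcal K$. It yields a random path in $\mathcal K$ with
$$\gamma_t=\int_0^tv(\gamma_r)\,1\{|\gamma_r|=r\}\,dr.$$
This identity holds on the ring, and hence as an identity of measures.

The function $t-|\gamma_t|$ is continuous and nondecreasing. It therefore vanishes exactly up to some time $\tau\le\infty$, and
$$\gamma_t=\int_0^{t\wedge\tau}v(\gamma_r)\,dr,\qquad|\gamma_t|=t\wedge\tau.$$
Splitting the law $m_t$ according to total mass gives, for almost every $t$,
$$J_t=\mathbb P(\gamma_t\in\cdot\,,\ \tau\ge t),\qquad K_t=\mathbb P(\gamma_\tau\in\cdot\,,\ \tau<t). \tag{8}$$

**Step 4: clocks.** Take $\gamma$, independent of $N$, as the environment. The measure $1\{t<\tau\}\,v(\gamma_t)(dz)\,dt$ has $Z$-marginal $\gamma_\infty\le\nu$. It can thus be disintegrated, measurably in $\gamma$, as $\nu(dz)Q^\gamma_z(dt)$ with $Q^\gamma_z[0,\infty)\le1$. Put the remaining mass at $\infty$.

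This defines a race with $H^\gamma(t)=t\wedge\tau$ and deficit $\gamma_T$. By (5) and (8), its deficit and winner have the law
$$\int_0^\infty e^{-t}J_t(d\xi)\,v(\xi)(dz)\,dt$$
on the event that a clock rings. Given $\gamma$, no clock rings with probability $e^{-\tau}$. On that event, the deficit therefore has the law $e^{-|\xi|}K_\infty(d\xi)$, where $K_\infty=\lim_tK_t$. By the definitions of $J_t$ and $K_t$, these are the two parts of the law of $(D,W)$. ∎

### 3.3 A converse to Hjort's construction

In the constructions of Doksum and Hjort, the atoms are visited in order, and each takes a fraction of the remaining probability. The following definition allows the order to branch.

**Definition 3.** Let $h:\mathbb X\to[0,\infty)$ be a measurable *height* and $w:Z\to[0,1]$ a measurable *hazard*. Let $L\subset\mathbb X$ be a jointly measurable random set, called the *route*. Assume:

1. For every route and every $t$, $\ \int1\{x\in L,\ h(x)\le t\}\,w(x,s)\,\nu(dx,ds)=t$.
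2. Any two routes that contain $x$ have the same intersection with $\{h<h(x)\}$.

Put $q(x)=\mathbb P(x\in L)$. For $q(x)>0$, write $x'\prec x$ if $h(x')<h(x)$ and $x'$ lies on the routes through $x$. The *branching neutral to the right process* is
$$P_\Phi=\sum_{(x,s)\in N}q(x)\,w(x,s)\prod_{(x',s')\in N,\ x'\prec x}\big(1-w(x',s')\big)\ \delta_x. \tag{9}$$

With a deterministic route, (9) is a spatial neutral to the right process [5] with time coordinate $h$. On the half-line, with $h$ increasing, it is Doksum's process. Taking in addition $w(x,s)=s$ and a beta Lévy measure gives Hjort's.

**Theorem 3.** *Let $P_\Phi$ be any probability measure that depends measurably on $\Phi$ and is carried by the atoms of $\Phi$. A draw $X$ from $P_\Phi$ is conjugate if and only if $P_\Phi$ is almost surely of the form (9).*

*In that case the route can be taken deterministic, unless there are two disjoint sets of positive expected mass whose masses under $P_\Phi$ are almost surely in a fixed proportion.*

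*Proof.* Given the objects of Definition 3, consider the race with environment $L$ in which $(x,s)$ rings at time $h(x)$ with probability $1_L(x)w(x,s)$, and otherwise never rings. By condition 1 there is almost surely a unique winner. By condition 2 its location $X$ has the law (9) given $N$.

The deficit of this race is $1\{x'\prec X\}\,w(x',s')\,\nu(dx',ds')$, which is a function of $X$ alone. Given $X$, the process $N-\delta_W$ is therefore Poisson and independent of $W$. Hence $X$ is conjugate.

Conversely, let $X$ be conjugate and let $W$ be the point of $N$ at location $X$. This point is revealed. By the Mecke formula, the expected number of other revealed points is at most
$$\iint1\{x'\in\mathcal F_x\}\,\nu(dx,ds)\,\nu(dx',ds')=0.$$
So Theorem 2 applies, and $\tau=\infty$ because there is always a winner.

Write $D=d(X)$, with $d(x)$ a finite measure for every $x$. Define
$$h(x)=|d(x)|,\qquad L(\gamma)=\{x:d(x)=\gamma_{h(x)}\}.$$
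In the race, $\gamma_T=d(X)$ almost surely. After discarding a null set of paths, we may thus assume that $v(\gamma_r)$ is carried by $\{(x,s):d(x)=\gamma_r\}$ for almost every $r$. In particular, it is carried by points of height $r$.

Write $\xi|_t$ for the restriction of $\xi$ to heights below $t$. Then $\gamma_t=\gamma_u|_t$ whenever $t\le u\le\infty$. Two paths that agree at some time therefore agree at all earlier times. This gives condition 2.

For any two paths,
$$1_{L(\gamma')}\,\gamma_\infty=\int_0^\infty1\{\gamma_r=\gamma'_r\}\,v(\gamma_r)\,dr=1_{L(\gamma)}\,\gamma'_\infty.$$
Write $\mathbb E\gamma_\infty=a\nu$. Averaging over $\gamma'$ gives $q\,\gamma_\infty=1_{L(\gamma)}\,a\nu$. The measure $\gamma_\infty\le\nu$ is carried by $L(\gamma)$, and Fubini's theorem shows that $L(\gamma)\cap\{q=0\}$ is almost surely $\nu$-null. After discarding another null set of paths, we obtain
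$$\gamma_\infty=1_{L(\gamma)}\,w\,\nu,\qquad w=\min(1,a/q)\,1\{q>0\}.$$
Condition 1 now follows from $|\gamma_t|=t$. Also $v(\gamma_t)(dz)\,dt=\gamma_\infty(dz)\,\delta_{h(x)}(dt)$. So the clocks of Theorem 2 are those described at the start of this proof, and (9) holds.

It remains to prove the last assertion. The number $q(x)$ is the probability that the random path passes through $d(x)$, and $\gamma_\infty$ is carried by $\{q>0\}$. So the random path agrees with each retained path, up to any given time, with positive probability.

Suppose that two retained paths $\gamma^1,\gamma^2$ differ, and let $b$ be the last time at which they agree. Let $\pi_j>0$ be the probability that the random path agrees with $\gamma^j$ beyond $b$. Put
$$A_j=\{x:\ d(x)|_r=\gamma^j_r\text{ for some rational }r\in(b,h(x))\}.$$
These two sets are disjoint. The winner lies in $A_j$ exactly when the random path agrees with $\gamma^j$ beyond $b$ and $T>b$. Therefore
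$$P_\Phi(A_j)=\pi_j\prod_{(x,s)\in N,\ x\in L(\gamma^1),\ h(x)\le b}\big(1-w(x,s)\big),\qquad j=1,2.$$
These masses are in a fixed proportion, and their means are $\pi_je^{-b}>0$. ∎

## 4 Conjugate likelihoods with densities

We turn to observations whose laws have a common dominating measure. After reviewing related constructions, we reduce the problem to the fixed atoms and classify the possibilities.

### 4.1 Known constructions and related results

The standard conjugate priors for densities are tail-free processes, in particular Pólya trees [17, 24]. Their parameters are the conditional probabilities in a tree of partitions. The likelihood factorizes over these parameters, so they remain independent under the posterior. Geiger and Heckerman [25] characterize Dirichlet laws by independence in two such parametrizations. Our problem is to find all the parametrizations.

There is a factorization that does not come from conditioning. Fix $\zeta_0<\dots<\zeta_k$ and let $\theta_i\in(\zeta_{i-1},\zeta_i)$. By partial fractions,
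$$p_j=\frac{\prod_{i=1}^k(\zeta_j-\theta_i)}{\prod_{l\ne j}(\zeta_j-\zeta_l)},\qquad j=0,\dots,k,$$
is a probability vector, and each $p_j$ is a product of functions of single parameters. These are Jacobi's elliptic coordinates, familiar in probability from Kerov's work on interlacing [26].

Two results from other fields resemble our classification. Trees of elliptic coordinates describe separation of variables on the sphere [27]. A dichotomy between Reed–Solomon codes and dual pairs describes codes with extremally small products [28]. Neither result is used below.

### 4.2 Statement and proof of the classification

From now on the weights $\theta_i$ may be vectors. Conjugacy has the same meaning, so in particular $N,\theta_1,\theta_2,\dots$ remain independent under the posterior. Let $m$ be the marginal law of $Y$. Suppose that, given $\Phi$, the observation has density $f_\Phi$ with respect to $m$.

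**Lemma 3.** *If $Y$ is conjugate, then $f_\Phi(y)=\prod_ig_i(\theta_i,y)$ almost everywhere, where $g_i(\cdot,y)$ is the posterior density of $\theta_i$ with respect to $\Pi_i$. In particular, $Y$ is independent of $N$.*

*Proof.* The posterior is absolutely continuous with respect to the prior, so it has no new fixed locations. Thus $S=0$, and Theorem 1 gives $D=0$. The law of $N$ is therefore unchanged. Both prior and posterior are product measures, so the prior conditional mean of $f_\Phi(y)$ given $(N,\theta_1,\dots,\theta_k)$ is $\prod_{i\le k}g_i(\theta_i,y)$. Martingale convergence completes the proof. ∎

Some further hypothesis is necessary. A model with a single weight is trivially conjugate, and one real weight can trace a dense curve of densities. We use the definition of a nonparametric model that is customary in semiparametric theory.

Assume that $f_\Phi>0$. Assume also that $\theta_i$ takes values in an open set $\Theta_i\subset\mathbb R^{d_i}$, and that $\Pi_i$ charges each nonempty open subset of $\Theta_i$. For a base point $\Phi^0$, let $\mu$ be the law of $Y$ under $\Phi^0$. Let $a_i(t)$ be the likelihood ratio obtained by replacing $\theta_i^0$ with $t$.

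**Definition 4.** The model is *saturated* if the following hold for all $\Phi^0$ in a set of positive prior probability.

1. Each map $a_i:\Theta_i\to L^2(\mu)$ is continuous, and is differentiable at $\theta_i^0$.
2. The ranges $U_i$ of these derivatives span a dense subspace of $L^2_0(\mu)$, the space of mean-zero functions.

We next describe the objects that appear in the classification. Sets are identified modulo $\mu$-null sets. A *node* is a cell $C$ with $\mu(C)>0$, together with a nonconstant real coordinate $\zeta$ on $C$. Let $H_C$ be the space of functions in $L^2_0(\mu)$ that vanish off $C$ and are functions of $\zeta$ on $C$.

**Definition 5.** A *tree* is a countable family of nodes with the following properties.

1. Any two cells are disjoint, or one lies in a level set of the coordinate of the other.
2. The spaces $H_C$, which are then orthogonal, span $L^2_0(\mu)$.
3. Each $H_C$ is split into orthogonal *pieces* in one of two ways.
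   - At an *interlacing node*, the law $\rho$ of $\zeta$ under $\mu(\cdot\mid C)$ is admissible. The pieces are the lines spanned by $1_C/(\zeta-\lambda)$, for $\lambda\in\mathcal P(\rho)$.
   - At a *dual node*, $\zeta$ takes finitely many values. The pieces are a subspace of $H_C$ and its orthogonal complement.

A Pólya tree has only interlacing nodes, each with a two-valued coordinate.

**Theorem 4.** *(a) Suppose that a saturated model is conjugate. For almost every base point in Definition 4, there is a tree such that each $U_i$ is a finite sum of its pieces, each piece belongs to exactly one $U_i$, and $a_i(t)\in1+U_i$ for all $t$. If all weights are scalar, the tree has only interlacing nodes.*

*(b) Conversely, group the pieces of any tree into finite sums $U_i$. Let $a_i(t)\in1+U_i$ be positive and measurable in $t$. Then every finite product $\prod_ia_i(t_i)$ is a probability density with respect to $\mu$. If $\prod_ia_i(\theta_i)$ converges in $L^1(\mu)$ almost surely, it defines a conjugate model. Given a sample $y_1,\dots,y_n$, the weights are independent, and*
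$$\Pi_i(dt\mid y_1,\dots,y_n)\ \propto\ \prod_{k=1}^na_i(t)(y_k)\ \Pi_i(dt). \tag{10}$$

*Proof.* Consider orthogonal, finite-dimensional spaces of bounded functions that together span $L^2_0(\mu)$. Call such a family *multiplicative* if $eu\in E+F$ whenever $e\in E$ and $u\in F$ lie in distinct members.

We begin with (b). The pieces of a tree form a multiplicative family:

- For different nodes, either the cells are disjoint or one factor is constant on the cell of the other.
- Within an interlacing node, the condition is the partial fraction identity.
- Within a dual node, the product is a mean-zero function of $\zeta$, so it lies in $H_C$.

The $U_i$ are then multiplicative too. By induction, a product of elements of distinct $U_i$ lies in the sum of those spaces, and so has mean zero. Expanding a finite product of the $a_i$ now shows that it integrates to one. For each $k$, the limiting density is $\prod_{i\le k}a_i(\theta_i)$ times a function of the other weights. Bayes' formula gives independence and (10).

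We prove (a) in five steps.

**Step 1: the score spaces are multiplicative.** By Lemma 3 and Fubini's theorem, almost every base point has the following property. For each finite set $I$ and prior-almost all $(t_i)_{i\in I}$, the product $\prod_{i\in I}a_i(t_i)$ is the likelihood ratio for changing those weights. Hence
$$\int\prod_{i\in I}a_i(t_i)\,d\mu=1. \tag{11}$$

For $|I|\le2$, continuity extends (11) to all arguments. So $a_i(t)-1$ is orthogonal to $a_j(t')-1$ for $j\ne i$, and therefore to $U_j$. Saturation now gives $L^2_0(\mu)=\bigoplus U_i$ and $a_i(t)-1\in U_i$. These functions span $U_i$, since their span is closed and contains the range of the derivative.

The convex set $\{u\in U_i:u\ge-1\}$ has $0$ in its interior. Otherwise some nonzero linear functional $\ell$ would be nonnegative on it. Then $\ell(a_i(t)-1)$ would have a minimum at $\theta_i^0$, and differentiating would give $\ell=0$ on $U_i$. It follows that $U_i$ consists of bounded functions.

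The maps $a_i$ are thus continuous into $L^\infty(\mu)$, and (11) holds for all arguments when $|I|=3$. Consequently $\int u_iu_ju_k\,d\mu=0$ for elements of three distinct spaces. The product $u_iu_j$ has mean zero and is orthogonal to every other $U_k$, so it lies in $U_i+U_j$.

**Step 2: irreducible pieces.** Let $E$ belong to a multiplicative family, and let $P_E$ be the orthogonal projection onto it. For a bounded function $u$, define the symmetric operator $R_E(u)e=P_E(ue)$ on $E$.

Suppose that $E=E_1\oplus E_2$, where the orthogonal summands are invariant under $R_E(u)$ for all $u$ in the other members. We may then replace $E$ by $E_1$ and $E_2$, and the family remains multiplicative. Indeed, $E_jF\subset E_j+F$ by invariance. Also $e_1e_2$ has mean zero and is orthogonal to each other member, so it lies in $E$.

Repeat this operation within each $U_i$ until it stops. We obtain a multiplicative family of nonzero spaces, which we call pieces. Each piece $E$ is irreducible under the operators that come from the other pieces.

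Let $E,F,F'$ be distinct pieces, and let $u\in F$ and $u'\in F'$. We have $ue=R_E(u)e+R_F(e)u$. The second term lies in $F$, so its product with $u'$ has no component in $E$. Multiplying by $u'$ and projecting gives
$$R_E(u')R_E(u)=R_E(uu')=R_E(u)R_E(u')\ \in\ R_E(F)+R_E(F'). \tag{12}$$

**Step 3: partners.** Call $F$ a *partner* of $E$ if the operators in $R_E(F)$ do not all commute. If $F$ is not a partner of $E$, then (12) shows that the eigenspaces of these operators are invariant. By irreducibility, the operators are scalars. A piece with a partner has dimension at least two, and a piece without one is a line. We need three further facts.

*The relation is symmetric.* Suppose that $E$ is not a partner of $F$, so that $R_F(e)$ is a scalar $\beta(e)$. Then $R_E(u)e=u(e-\beta(e))$ for $u\in F$. Hence
$$R_E(u_1)R_E(u_2)e=P_E\big(u_1u_2(e-\beta(e))\big).$$
The right side is symmetric in $u_1,u_2\in F$, so $F$ is not a partner of $E$.

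*A piece has at most one partner.* Suppose that $F$ and $F'$ are distinct partners of $E$. Let $\mathcal A$ be the algebra generated by $R_E(F)$. For $a\in R_E(F)$, $x\in\mathcal A$ and $b,b'\in R_E(F')$, formula (12) gives the commutator identity
$$[a,x]\,[b,b']=[[ab,x],b']=0.$$
Some $[b,b']$ is nonzero, so the operators $[a,x]$ have a nonzero common kernel. This kernel is invariant under $\mathcal A$, because $[a,x]x'=[a,xx']-x[a,x']$. By (12), it is also invariant under the operators from the other pieces. It therefore equals $E$. Thus $R_E(F)$ is commutative, a contradiction.

*Partners have the same support.* Let $C_E$ be the set where some function in a basis of $E$ is nonzero. If $F$ is a partner of $E$, the functions
$$R_E(u)e=ue-R_F(e)u,\qquad u\in F,\ e\in E,$$
span a nonzero invariant subspace of $E$, and so span $E$. They all vanish off $C_F$. Thus $C_E\subset C_F$, and symmetry gives equality.

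**Step 4: pieces that are not partners.** For two such pieces there are linear functionals $\alpha$ on $F$ and $\beta$ on $E$ with
$$eu=\alpha(u)\,e+\beta(e)\,u. \tag{13}$$
Up to exchanging $E$ and $F$, there are three cases.

- If $\alpha=0$ and $\beta=0$, then $C_E$ and $C_F$ are disjoint.
- If $\alpha\ne0$ and $\beta=0$, each $u\in F$ equals the constant $\alpha(u)$ on $C_E$. So $C_E\subset C_F$. The inclusion is strict, because the functions in $F$ have mean zero.
- If $\alpha\ne0$ and $\beta\ne0$, choose $u$ with $\alpha(u)=1$. Then $e(u-1)=\beta(e)u$ for all $e$. This forces $u\ne1$ almost everywhere, and $e=\beta(e)u/(u-1)$. So $E$ is a line, and likewise so is $F$. The two have the same support.

In the last case, dividing (13) by $eu$ shows that $1/u$ is a nonconstant affine function of $1/e$ on the common support, for any nonzero $e$ and $u$.

**Step 5: the tree.** Group the pieces according to their support $C$. By Steps 3 and 4, each group is either one pair of partners or a collection of lines.

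For a pair, let $\zeta$ be a real function that generates the same $\sigma$-algebra on $C$ as the functions of the pair. For a collection of lines, take a nonzero $e$ in one of them and put $\zeta=1/e$. By Step 4, each of the lines is spanned by a function $1_C/(\zeta-\lambda)$. That function is bounded and has mean zero, so $\lambda\in\mathcal P(\rho)$.

By Step 4, distinct cells are disjoint or nested. In the nested case, all functions of the group with the larger cell are constant on the smaller cell. This is property 1 of a tree.

The spaces $H_C$ are therefore orthogonal, and each contains the pieces of its group. Since all the pieces together span $L^2_0(\mu)$, each $H_C$ is spanned by its own pieces. For a pair, $H_C$ is thus finite dimensional, so $\zeta$ takes finitely many values. For a collection of lines, Lemma 2 shows that $\rho$ is admissible and that every $\lambda\in\mathcal P(\rho)$ occurs. This proves properties 2 and 3.

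Finally, if all weights are scalar, then all pieces are lines and there are no partners. ∎

Part (a) determines the whole likelihood, because the factors in Lemma 3 are $g_i(t,\cdot)=a_i(t)/\int a_i\,d\Pi_i$. The factors were assumed only to be smooth. That they lie in finite-dimensional linear families is part of the conclusion.

**Corollary 1.** *Let the sample space be a connected Polish space with more than one point, equipped with a measure that charges every nonempty open set. No saturated conjugate model has densities with respect to this measure that are all positive and continuous.*

*Proof.* Otherwise all the $a_i(t)$ are continuous, and so are the functions in every piece. The essential range of a continuous function on this space is an interval. We show that this fails at any node.

If $\zeta$ takes finitely many values, a nonzero function in $H_C$ is nonconstant and has finite essential range.

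Otherwise the node is interlacing, and $\mathcal P(\rho)$ contains two points $\lambda<\lambda'$. The function $1_C/(\zeta-\lambda)$ omits a neighbourhood of the positive number $1/(\lambda'-\lambda)$, because $\lambda'$ is outside the support of $\rho$. It takes larger values, since $\rho$ has mass between any two zeros of $G$. It also takes negative values, since it has mean zero. Its essential range is therefore not an interval. ∎

## 5 Examples

We first place known models within Theorem 2 and show that its hypothesis is sharp. We then construct a new conjugate prior from Theorem 4.

### 5.1 Normalized measures and mixture hazards

Suppose that $0<\Phi(\mathbb X)<\infty$, and give the atom $(x,s)$ an exponential clock of rate $s$. The location of the winner has law $\Phi/\Phi(\mathbb X)$. Given $T$, the posterior Lévy measure is $e^{-Ts}\nu(dx,ds)$, so $T$ is the latent variable of [8]. Drawing $Y$ from a kernel at the location of the winner gives a mixture model.

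If the clock instead has hazard rate $s\,k(t,x)$ and $Y=T$, we obtain the mixture hazards of [6, 7]. In both kinds of mixture, $Y$ has a density and depends on $N$. By Lemma 3, their latent variables cannot be dispensed with.

### 5.2 An observation that reveals two atoms

Take disjoint sets $A_1,A_2,A_3$ of finite positive $\nu$-measure, and order each by a measurable injection into $\mathbb R$. Let $b_j$ indicate whether $N(A_j)>0$. The five patterns
$$11*,\qquad *01,\qquad 0{*}0,\qquad 100,\qquad 011$$
partition $\{0,1\}^3$, where $*$ denotes either value. Let $Y$ report the pattern that contains $(b_1,b_2,b_3)$, together with the first point of each set marked $1$ in that pattern.

Then $Y$ is conjugate and reveals at most two atoms. A sequential search for these atoms would have to begin in some $A_j$, chosen independently of $N$, and would then have $D(A_j)>0$ almost surely. But for every $j$, one of the patterns gives $D(A_j)=0$. So the sequential description in Theorem 2 already fails for two atoms. Related obstructions for stopping sets appear in [29].

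### 5.3 A conjugate prior for continuous data with a single node

For $y\in[0,1]$ with binary digits $\varepsilon_k$, put $\zeta(y)=4\sum_k\varepsilon_k5^{-k}$. Under Lebesgue measure, $\zeta$ has the natural law $\rho$ on a Cantor set $K$. With $\kappa=\log2/\log5$,
$$\rho[x-\epsilon,x+\epsilon]\ge\epsilon^\kappa/2,\qquad x\in K,\ 0<\epsilon\le1. \tag{14}$$

**Admissibility.** By (14), $|G(x+i\epsilon)|\ge\epsilon^{\kappa-1}/4$ for $x\in K$. Formula (2) then gives $\sigma[x-\epsilon,x+\epsilon]\le8\epsilon^{2-\kappa}$. Covering $K$ by $2^n$ intervals of length $5^{-n}$ gives $\sigma(K)\le8(4/25)^n$ for every $n$. So $\rho$ is admissible.

By (14) again, $G$ runs from $-\infty$ to $+\infty$ on each bounded gap $I_i$ of $K$. It has exactly one zero $\lambda_i$ there, and it has no zeros outside $[0,1]$.

**The prior.** Let $\delta_i$ be the distance from $\lambda_i$ to $K$. Give the $\theta_i$ independent beta laws on the gaps $I_i$, concentrated enough that $\sum_i\mathbb E|\theta_i-\lambda_i|/\delta_i<\infty$. Then
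$$f_\theta(y)=\prod_i\frac{\zeta(y)-\theta_i}{\zeta(y)-\lambda_i}$$
almost surely converges uniformly and is bounded away from zero. By Theorem 4(b), it is a probability density on $[0,1]$.

The model is saturated. Indeed, the law of $\zeta$ under $f_\theta$ satisfies (14) up to a constant, so it is admissible with one zero in each gap. The score $1/(\theta_i-\zeta)$ has mean zero, so that zero is $\theta_i$. Lemma 2 now applies.

**The posterior.** Given $y_1,\dots,y_n$, the weights are independent, with laws proportional to
$$\prod_{k=1}^n|\zeta(y_k)-t|\ \Pi_i(dt).$$
On a gap $(a,b)$, each factor is a nonnegative combination of $t-a$ and $b-t$. Each posterior is therefore an explicit mixture of at most $n+1$ beta laws. In a Pólya tree an observation updates only the parameters along one branch, whereas here it updates all of them.

**The support.** By (14), $G'(\lambda_i)\ge\delta_i^{\kappa-2}/8$. There are $2^{n-1}$ gaps of length $3\cdot5^{-n}$, so for some constant $c$,
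$$\sum_i\frac{1}{G'(\lambda_i)\,\delta_i}\le8\sum_i\delta_i^{1-\kappa}\le c\sum_n(4/5)^n<\infty.$$
The series (3) thus converges uniformly on $K$ to $(\zeta-z)^{-1}$. It follows that $1$ and the functions $(\zeta-\lambda_i)^{-1}$ span a dense subspace of $C(K)$.

A positive continuous density $p$ on $[0,1]$ is a continuous function of $\zeta$. It is therefore a uniform limit of finite sums $1+\sum_{i\in I}b_i/(\zeta-\lambda_i)$ that are positive on $K$. Over a common denominator, such a sum has a monic numerator of degree $|I|$. The denominator changes sign across each gap $I_i$ with $i\in I$, so the numerator has one root in each of these gaps. The sum is thus of the form $f_\theta$, with $\theta_i=\lambda_i$ for $i\notin I$.

Each beta law has full support in its gap, and the tail of the product tends uniformly to one. Hence the prior charges every uniform neighbourhood of $p$. By Schwartz's theorem [30], the posterior is weakly consistent at every positive continuous density.

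## 6 Conclusion and future work

Races account for every conjugate model on the Poisson component that reveals at most one atom per observation. For distributions on the atoms that need no latent variable, Hjort's construction is unique up to branching. For saturated models with densities, conjugacy comes from trees of interlacing and dual nodes. This class is larger than that of Pólya trees, but it contains no model with continuous densities.

Three problems remain. For observations that reveal several atoms, we have only the criterion (4), and Section 5.2 shows that a different representation is needed. Our classification of densities does not cover infinite-dimensional weights, or priors with Markov dependence such as optional Pólya trees [31]. Finally, contraction rates for the interlacing priors have not been determined.

## References

[1] H. Raiffa and R. Schlaifer. *Applied Statistical Decision Theory*. Harvard University, 1961.

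[2] T. S. Ferguson. A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 1973.

[3] K. Doksum. Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.* 2, 1974.

[4] N. L. Hjort. Nonparametric Bayes estimators based on beta processes in models for life history data. *Ann. Statist.* 18, 1990.

[5] L. F. James. Poisson calculus for spatial neutral to the right processes. *Ann. Statist.* 34, 2006.

[6] A. Y. Lo and C.-S. Weng. On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. *Ann. Inst. Statist. Math.* 41, 1989.

[7] L. F. James. Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. *Ann. Statist.* 33, 2005.

[8] L. F. James, A. Lijoi and I. Prünster. Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* 36, 2009.

[9] A. Lijoi and I. Prünster. Models beyond the Dirichlet process. In *Bayesian Nonparametrics*, Cambridge University Press, 2010.

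[10] C. Del Sole, A. Lijoi and I. Prünster. Principled estimation and prediction with competing risks: a Bayesian nonparametric approach. arXiv:2604.26559.

[11] P. Orbanz. Conjugate projective limits. arXiv:1012.0363.

[12] T. Broderick, A. C. Wilson and M. I. Jordan. Posteriors, conjugacy, and exponential families for completely random measures. *Bernoulli* 24, 2018.

[13] L. F. James. Bayesian Poisson calculus for latent feature modeling via generalized Indian buffet process priors. *Ann. Statist.* 45, 2017.

[14] R. Finn and B. Kulis. A sufficient statistics construction of Bayesian nonparametric exponential family conjugate models. arXiv:1601.02257.

[15] L. F. James, A. Lijoi and I. Prünster. Conjugacy as a distinctive feature of the Dirichlet process. *Scand. J. Statist.* 33, 2006.

[16] S. Walker and P. Muliere. A characterization of a neutral to the right prior via an extension of Johnson's sufficientness postulate. *Ann. Statist.* 27, 1999.

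[17] T. S. Ferguson. Prior distributions on spaces of probability measures. *Ann. Statist.* 2, 1974.

[18] J. F. C. Kingman. Completely random measures. *Pacific J. Math.* 21, 1967.

[19] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[20] L. Ambrosio and D. Trevisan. Well-posedness of Lagrangian flows and continuity equations in metric measure spaces. *Anal. PDE* 7, 2014.

[21] D. N. Clark. One dimensional perturbations of restricted shifts. *J. Analyse Math.* 25, 1972.

[22] J.-C. Falmagne. A representation theorem for finite random scale systems. *J. Math. Psych.* 18, 1978.

[23] S. Fiorini. A short proof of a theorem of Falmagne. *J. Math. Psych.* 48, 2004.

[24] R. D. Mauldin, W. D. Sudderth and S. C. Williams. Pólya trees and random distributions. *Ann. Statist.* 20, 1992.

[25] D. Geiger and D. Heckerman. A characterization of the Dirichlet distribution through global and local parameter independence. *Ann. Statist.* 25, 1997.

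[26] S. Kerov. Interlacing measures. In *Kirillov's Seminar on Representation Theory*, Amer. Math. Soc., 1998.

[27] E. G. Kalnins and W. Miller. Separation of variables on n-dimensional Riemannian manifolds. I. *J. Math. Phys.* 27, 1986.

[28] D. Mirandola and G. Zémor. Critical pairs for the product Singleton bound. *IEEE Trans. Inform. Theory* 61, 2015.

[29] G. Last, G. Peccati and D. Yogeshwaran. Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees. arXiv:2101.07180.

[30] L. Schwartz. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 1965.

[31] W. H. Wong and L. Ma. Optional Pólya tree and Bayesian inference. *Ann. Statist.* 38, 2010.
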